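# Beyond Locality: Tile Coding and the Cost of Controlling Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the amplification of misspecification error, in the uniform norm, for tile coding with $k$ shifted copies of a cubic grid in a fixed dimension $s\ge2$. It has been speculated that these features, being localized, have bounded Lebesgue constants. We show that they need not, even under the best design. First, for each $m$ we construct offsets for which every linear method that reproduces the features and uses $m$ auxiliary ones has Lebesgue constant at least $(k/(m+1))^{1/5}$, up to logarithmic factors. The exponent is $1/4$ for $s\ge3$. Second, we consider well-spread offsets, which include typical random ones. When $k$ is large and the $d$ original features are extended to $D\ge d\log^s k$, the best possible amplification has order exactly $1+(\log k/\log(D/d))^{s-1}$. Least squares with explicit auxiliary features attains this order under the uniform design. No estimator based on $D$ function values does better, even if it is nonlinear and adaptive.

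## 1 Introduction

Tile coding is one of the standard representations of value functions in reinforcement learning [Albus, 1975, Sutton and Barto, 2018]. The state space is covered by several shifted grids, and each cell contributes its indicator as a feature. Since a policy may consult the fitted function at any state, the error that matters is the uniform one. For unstructured features, this error can exceed that of the best approximation by a factor of order $\sqrt d$ [Du et al., 2020, Lattimore et al., 2020].

Maran and Szepesvári [2026] showed that, for least squares, this factor is governed by the *Lebesgue constant* of the features and the design. They proposed to reduce it by adding auxiliary features and attenuating them through weighted ridge regression. For polynomials under uniform sampling on an interval, doubling the number of features makes it bounded. Splines and wavelets need no such repair. On this basis, Section 3.1 of the submitted version of their paper speculates that tile coding behaves equally well.

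In this paper we disprove that speculation and measure how much auxiliary features can help. Our first result gives planar tile codings whose Lebesgue constant is polynomial in the number of tilings under *every* design. When the grid has a fixed number of tiles per side, $d^{1-o(1)}$ auxiliary features are needed in the worst case to remove this growth.

Our second result concerns typical offsets. Once the feature budget exceeds $d$ by a polylogarithmic factor, we determine the optimal amplification up to constants. In particular, bounded amplification requires multiplying the number of features by a power of $k$. The same tradeoff governs the number of observations, so the limitation is not specific to squared loss or to linear estimators.

## 2 Problem Formulation

Fix a dimension $s\ge2$. Logarithms are in base two, and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $s$. Let $\mathcal X=[0,N)^s$ for an integer $N\ge1$, and let $L^\infty(\mathcal X)$ be the bounded Borel functions with the supremum norm.

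A *tile coding* is given by $k\ge2$ distinct offsets $u_1,\dots,u_k\in(0,1)^s$. Its features are the indicators of the sets
$$\big(u_j+a+[0,1)^s\big)\cap\mathcal X,\qquad a\in\mathbb Z^s .$$
Let $\mathcal F$ be their span and $d=\dim\mathcal F$. Lemma 1 in Appendix A shows that $kN^s\le d\le 2^skN^s$. The misspecification error of a target $f$ is $\mathcal E_\infty(f)=\inf_{g\in\mathcal F}\|f-g\|_\infty$.

The Lebesgue constant $\Lambda(T)$ of a linear operator $T$ on $L^\infty(\mathcal X)$ is its norm. If $T$ fixes every element of $\mathcal F$, the worst-case ratio $\|f-Tf\|_\infty/\mathcal E_\infty(f)$ equals $\|I-T\|$, which is within one of $\Lambda(T)$.

**Definition 1** (Optimal amplification). *For $D\ge d$, let*
$$\lambda_D=\inf\{\Lambda(T):\ \operatorname{rank}T\le D,\ \ Tg=g\text{ for all }g\in\mathcal F\}.$$
*Let $\lambda_D^{\rm OLS}$ be the same infimum, restricted to orthogonal projections for the uniform design.*

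Every weighted ridge operator of Maran and Szepesvári with $D$ features in total has rank at most $D$ and fixes $\mathcal F$. This holds for population designs and for full-rank empirical ones. Their oracle constant $\Lambda^{\rm Oracle}_\mu$ is the smallest Lebesgue constant over the attenuation weights, and unit weights give ordinary least squares (OLS). Therefore
$$\lambda_D\ \le\ \inf_{\mu,\ \text{auxiliary features}}\Lambda_\mu^{\rm Oracle}\ \le\ \lambda_D^{\rm OLS}.\tag{1}$$

We use two notions of regularity for the offsets.

**Definition 2.** *The offsets are* Latin *if, in each coordinate, they take each of the values $(j-\frac12)/k$, $j=1,\dots,k$, once. They are* well-spread *if every open axis-parallel box in $[0,1]^s$ of volume at least $(\log k)^2/k$ contains one of them.*

Latin offsets are evenly spaced along every axis. Independent uniform offsets are well-spread with probability tending to one (Lemma 3).

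## 3 A lower bound for every design

On a line, a tile coding spans all step functions on the common refinement of its grids. Least squares then averages within cells, and its Lebesgue constant is one. Two dimensions are enough to change this completely.

**Theorem 1.** *Let $\beta=1/5$ if $s=2$ and $\beta=1/4$ if $s\ge3$. For every $k\ge2$ and $m\ge0$ there are Latin offsets such that, for every $N$,*
$$\lambda_{d+m}\ \gtrsim\ \frac1{\log^3k}\left(\frac{k}{m+1}\right)^{\beta}.$$

For the proof, see Appendix B. With $m=0$ and $N$ fixed, every projection onto $\mathcal F$ has norm at least $d^{\beta-o(1)}$. This covers OLS under every design, including optimal designs, and all interpolation schemes. By (1), the theorem also applies to the oracle.

The mechanism is as follows. A function in $\mathcal F$ is a cumulative sum of coefficients placed at the corners of the tiles. If the function is bounded, so is the sum of the coefficients in any box. We put $M$ copies of a linear equation in one box, which forces the averaged equation to hold up to $O(1/M)$. Three families of boxes suffice to impose any sparse system with coefficients $\pm1$ in this way. We choose a system that computes the Hadamard transform, whose solution space has no small projection.

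## 4 Extending the feature map

Theorem 1 leaves two questions.

- **Q1** How many auxiliary features remove the polynomial growth?
- **Q2** How many make the amplification bounded?

**Q1.** The following bound holds for all offsets.

**Proposition 2.** *For every tile coding and $1\le m\le d$, we have $\lambda_{d+m}\lesssim (d/m)\log^{2s}d$.*

For fixed $N$, Theorem 1 and Proposition 2 locate a threshold: the worst-case value of $\lambda_{d+m}$ is $d^{o(1)}$ if and only if $m\ge d^{1-o(1)}$. The operator in Proposition 2 is a general linear one, and we do not claim that weighted ridge attains this bound.

**Q2.** For larger budgets we obtain matching bounds within the least-squares family. For $D>d$, write
$$\Phi(D)=1+\left(\frac{\log k}{\log(D/d)}\right)^{s-1}.$$

**Theorem 3.** *There is $k_0=k_0(s)$ such that the following holds for all $k\ge k_0$, $N\ge1$ and $D\ge d\log^sk$. Every tile coding satisfies $\lambda_D^{\rm OLS}\lesssim\Phi(D)$. If the offsets are well-spread, then*
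$$\lambda_D\ \asymp\ \lambda_D^{\rm OLS}\ \asymp\ \Phi(D).$$

For well-spread offsets in this range, optimizing the design and the attenuation weights therefore gains only a constant factor over OLS with the auxiliary features of Appendix C.2.

Since $\lambda_D$ is nonincreasing, for the same offsets every smaller budget gives
$$\lambda_D\gtrsim(\log k/\log\log k)^{s-1}.$$
This includes plain OLS and the choice $D=2d$. It follows that, for fixed $K$ and large $k$, amplification at most $K$ requires
$$D\ \ge\ d\,k^{\,c/K^{1/(s-1)}},\qquad c=c(s)>0.$$

### 4.1 Arbitrary estimators

Consider algorithms that observe $n$ exact values of $f$ and return any function $\hat f$. They may be randomized and may choose their queries adaptively. Let
$$R_n=\inf_{\text{algorithms}}\ \sup_{f:\ \mathcal E_\infty(f)\le1}\mathbb E\|\hat f-f\|_\infty .$$

**Theorem 4.** *If the offsets are well-spread, $k\ge k_0$ and $n\ge d\log^sk$, then $R_n\asymp\Phi(n)$.*

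An algorithm can simulate a random design and independent noise, so the lower bound also holds in that setting. The results of this section are proved in Appendix C.

## 5 Case study: Hammersley offsets

The offsets in Theorem 1 are constructed for the purpose. One might hope that, for a standard low-discrepancy set, least squares is polylogarithmic without any auxiliary features. This also fails.

For $k=3^L$, the planar Hammersley offsets are
$$u(t)=\Big(\frac1{2k}+\sum_{i=1}^Lt_i3^{-i},\ \ \frac1{2k}+\sum_{i=1}^Lt_i3^{i-L-1}\Big),\qquad t\in\{0,1,2\}^L .$$
They are Latin. Every triadic box of area $1/k$ contains one in its interior, so they are well-spread for large $k$.

**Theorem 5.** *For the Hammersley offsets with $L=r^2$, where $r$ is a positive integer, and for every $N$,*
$$\lambda_d\ \ge\ \frac{(4/3)^r}{32\,r^4}.$$

Along this sequence, OLS has Lebesgue constant $\exp(\Omega(\sqrt{\log k}))$ under every design. By Theorem 3, extending to $\lceil d\log^2k\rceil$ features reduces the optimal constant to $\Theta(\log k/\log\log k)$.

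## 6 Related works

The bound $\lambda_d\le\sqrt d$ holds for all features [Kadec and Snobar, 1971]. The lower bounds of Du et al. [2020] and Lattimore et al. [2020] use nearly orthogonal feature vectors with no spatial structure. For localized features, the model positive result is that of Shadrin [2001]: orthogonal spline projections of a fixed order are bounded independently of the knots. We know of no earlier lower bounds for tile coding that hold for all designs and all auxiliary features.

A tile coding with two tilings spans the cut space of a bipartite graph. Projections onto cut spaces are studied by Dilworth et al. [2023], and tree embeddings provide ones of logarithmic norm [Fakcharoenphol et al., 2004]. The quantity $\lambda_D$ belongs to the theory of the uniform approximation property [Pełczyński and Rosenthal, 1975], where trace estimates are a standard tool.

The expression $\Phi$ is the space–time tradeoff proved by Chazelle [1990] for orthogonal range searching in the semigroup model. Our lower bound borrows his use of boxes with equal volume and different shapes. His theorem does not cover our setting, where subtraction, arbitrary low-rank operators and nonlinear estimators are allowed. Our upper bound is an orthogonal version of the multilevel structures of Bentley and Maurer [1980]. For hyperbolic-cross polynomials, Kashin and Temlyakov [1998] found a related need for polynomial oversampling in the uniform norm; see Dai and Prymak [2026] for recent work.

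Three earlier ideas inform Theorem 1. Three-way tables can encode general linear systems [De Loera and Onn, 2006]. Butterfly graphs can be embedded in planar range queries [Pătraşcu, 2011]. Hadamard matrices resist low-rank corrections with bounded coefficients [Lokam, 2001].

## 7 Conclusion

Locality does not protect tile coding from misspecification. For some evenly spaced offsets, every design suffers polynomial amplification. For well-spread offsets, large $k$ and budgets $D\ge d\log^sk$, the optimal amplification is $\Theta(\Phi(D))$, whether $D$ counts features or exact observations.

We do not know whether the exponents $1/5$ and $1/4$ are optimal; the general upper bound has exponent $1/2$. The exact order for $d\le D<d\log^sk$ also remains open. Our results concern the misspecification term for large $k$. They do not address the noise term or give useful constants for a small number of tilings.

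## A General-interest results

The set of lower corners of the tiles is
$$Z=\bigcup_{j=1}^k\ \prod_{i=1}^s\big(\{0\}\cup\{u_{j,i}+a:\ a=0,\dots,N-1\}\big).$$
Its points in $(0,1)^s$ are exactly the offsets. Put $q_z(x)=\mathbf 1\{x\ge z\}$, with the coordinatewise order. A *range* is the intersection of $Z$ with a product of intervals.

**Lemma 1.**

1. *The functions $q_z$, $z\in Z$, form a basis of $\mathcal F$. In particular, $kN^s\le d\le k(N+1)^s$.*
2. *For each range $R$ there is a functional $\Delta_R$ on $L^\infty(\mathcal X)$, of norm at most $2^s$, with $\Delta_R(\sum_zc_zq_z)=\sum_{z\in R}c_z$.*
3. *Every linear map from a subspace of $\ell_\infty^\nu$ to $\mathcal F$ extends to a map $\ell_\infty^\nu\to L^\infty(\mathcal X)$ with the same norm.*

*Proof.* For a single tiling, inclusion–exclusion shows that the tile indicators and the functions $q_z$ at its corners have the same span. The matrix $(q_z(z'))_{z,z'\in Z}$ is triangular with unit diagonal in lexicographic order. This proves (1).

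For (2), write a nonempty range as $Z\cap\prod_i(a_i,b_i]$ with $b\in\mathcal X$. Let $\Delta_Rf$ be the alternating sum of $f$ over the vertices of this box, omitting vertices with a negative coordinate.

For (3), all functions in $\mathcal F$ are constant on the cells of one finite partition. Apply the Hahn–Banach theorem on each cell. ∎

For matrices, $\|\cdot\|_\infty$ denotes the largest absolute row sum and $\|\cdot\|_2$ the spectral norm.

**Lemma 2.** *If $Y$ has at most $\nu$ rows and $XY$ is square, then*
$$|\operatorname{tr}XY|\le\nu\max_{i,j}|X_{ij}|\,\|Y\|_\infty,\qquad |\operatorname{tr}XY|\le\|X\|_2\sqrt{\nu\operatorname{rank}Y}\,\|Y\|_\infty .$$
*If $Y$ is square, then $|\operatorname{tr}Y|\le\operatorname{rank}(Y)\|Y\|_\infty$.*

*Proof.* The first bound follows by expanding the trace. For the second, the sum of the singular values of $Y$ is at most $\sqrt{\operatorname{rank}Y}\,\|Y\|_F$, and $\|Y\|_F\le\sqrt\nu\|Y\|_\infty$. For the third, $Y$ has at most $\operatorname{rank}Y$ nonzero eigenvalues, each of modulus at most $\|Y\|_\infty$. ∎

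**Lemma 3.** *Independent uniform offsets are well-spread with probability tending to one as $k\to\infty$.*

*Proof.* Let $v=(\log k)^2/k$, and choose an integer $a$ with $4^{-s}v/2<2^{-a}\le4^{-s}v$. Every open box of volume at least $v$ contains an open dyadic box of volume $2^{-a}$. There are at most $2^a(a+1)^{s-1}$ such boxes, which is polynomial in $k$. Each is empty with probability at most $\exp(-4^{-s}(\log k)^2/2)$. A union bound concludes the proof. ∎

## B Proofs from section 3

### B.1 Encoding a sparse system

Let $\gamma=3$ if $s=2$ and $\gamma=2$ if $s\ge3$, so that $\beta=1/(\gamma+2)$. Vectors carry the maximum norm.

**Lemma 4.** *Let $A$ have $\nu$ columns, $\nu'\le\nu$ rows and entries in $\{0,\pm1\}$. Suppose that each row has three nonzero entries and each column has between one and four. For all integers $M\ge1$ and $k\ge24\nu M^\gamma$, there are Latin offsets and, for every $N$, linear maps*
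$$U:\ker A\to\mathcal F,\qquad Q:L^\infty(\mathcal X)\to\mathbb R^\nu,\qquad G:L^\infty(\mathcal X)\to\mathbb R^{\nu'}$$
*such that $\|U\|,\|Q\|\lesssim1$ and $\|G\|\lesssim1/M$, while $QU=I$ on $\ker A$ and $AQ=G$ on $\mathcal F$.*

*Proof.* **Step 1: three partitions.** A *literal* is a triple $h=(e,v,\epsilon)$ with $A_{ev}\ne0$ and $\epsilon=\pm1$. There are at most $6\nu$ literals. For each column $v$, order cyclically the rows in which it is nonzero, and let $e'$ denote the successor of $e$. Define three partitions of the literals, with the following classes:

- $\pi_1$: the pairs $\{(e,v,+),(e',v,-)\}$;
- $\pi_2$: the pairs $\{(e,v,+),(e,v,-)\}$;
- $\pi_3$: for each row $e$ and sign $\sigma$, the triple $\{(e,v,\epsilon):\epsilon A_{ev}=\sigma\}$.

Write $\pi_i(h)$ for the class of $h$, and order the classes arbitrarily. If $w\in\ker A$, the values $\xi_{(e,v,\epsilon)}=\epsilon w_v$ sum to zero on every class.

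Conversely, let $\xi$ be any vector indexed by literals. Fix for each $v$ a row $e_v$ with $A_{e_vv}\ne0$, and put $w(\xi)_v=\xi_{(e_v,v,+)}$. Following the cycle of $v$ expresses $\xi_{(e,v,\epsilon)}-\epsilon\,w(\xi)_v$ as a signed sum of at most seven class sums. Adding one class of $\pi_3$ shows that

$$\text{each entry of }Aw(\xi)\text{ is a fixed signed sum of at most 22 class sums of }\xi.\tag{2}$$

**Step 2: placing the points.** We create a *main point* $p(h,a)$, with integer coordinates, for each literal $h$ and each $a\in\{0,\dots,M-1\}^\gamma$. A *group* of a class $C$ is a set $\{p(h,a):h\in C\}$ with $a$ fixed. We also define sets of main points called *bundles*, additional *helper* points, and a function $\phi_p$ for each main point.

*Dimension three.* Put $a_3=a_1+a_2\bmod M$. The $i$-th coordinate of $p(h,a)$ is the lexicographic rank of $(a_i,\pi_i(h))$. A bundle is the set of main points with a given $i$-th coordinate, and it consists of $M$ groups of a class of $\pi_i$. The helper of $p$ is $p'=p+(\frac12,\frac12,\frac12)$. By telescoping,
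$$\phi_p(x):=q_p(x)-q_{p'}(x)=\sum_{i=1}^3\mathbf 1\{p_i\le x_i<p'_i\}\prod_{j<i}\mathbf 1\{x_j\ge p'_j\}\prod_{j>i}\mathbf 1\{x_j\ge p_j\}.\tag{3}$$

*Dimension two.* For $h=(e,v,\epsilon)$, the two coordinates of $p(h,a)$ are the lexicographic ranks of
$$(a_1,\ e,\ a_2,\ \pi_3(h))\qquad\text{and}\qquad(a_3,\ v,\ a_2,\ \pi_1(h)).$$
Fixing the first two entries of a tuple gives an interval of ranks, which we call a *strip*. There are three kinds of bundles:

- the main points on a horizontal line, which form $M$ groups of a class of $\pi_1$, indexed by $a_1$;
- the main points in a product of two strips, if there are any, which form $M$ groups of a class of $\pi_2$, indexed by $a_2$;
- the main points on a vertical line, which form $M$ groups of a class of $\pi_3$, indexed by $a_3$.

Let $p'_i=p_i+\frac12$, and let $\bar p_i$ be the last rank in the strip of $p_i$, plus $\frac12$. The helpers of $p$ are $(\bar p_1,p'_2)$, $(p'_1,\bar p_2)$ and $(\bar p_1,\bar p_2)$. Expanding the indicators gives
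$$\begin{aligned}\phi_p&:=q_p-q_{(\bar p_1,p'_2)}-q_{(p'_1,\bar p_2)}+q_{(\bar p_1,\bar p_2)}\\&=\mathbf 1_{[p_1,\bar p_1)\times[p_2,\bar p_2)}+\mathbf 1_{[\bar p_1,\infty)\times[p_2,p'_2)}+\mathbf 1_{[p_1,p'_1)\times[\bar p_2,\infty)}.\end{aligned}\tag{4}$$

In both constructions the main points are distinct. Let $Y$ be the set of all main points and helpers, so that $|Y|\le24\nu M^\gamma$. The following properties hold.

- **(a)** The groups of each class are partitioned into $M^{\gamma-1}$ bundles.
- **(b)** Each bundle is the intersection of $Y$ with a box. Indeed, helpers have no integer coordinate, and each planar helper has a coordinate outside every strip.
- **(c)** A threshold on one coordinate splits at most one group of a bundle. Indeed, either that coordinate is constant on the bundle, or the groups occupy disjoint intervals in it.

For $w\in\ker A$, take $\xi$ as in Step 1 and define
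$$F_w=\sum_{h,a}\xi_h\,\phi_{p(h,a)}=:\sum_{y\in Y}c_y(w)\,q_y .$$
The coefficient of $p(h,a)$ is $\xi_h$.

Fix $x$. Each of the three terms in (3) or (4) selects the points of at most one bundle that satisfy at most two threshold conditions. Groups that are not split contribute zero. By (c), $|F_w(x)|\le3\cdot2\cdot3\,\|w\|_\infty$. Inclusion–exclusion then shows that the sum of $c_y(w)$ over any box is $\lesssim\|w\|_\infty$ in absolute value.

**Step 3: Latin offsets.** If $s>3$, repeat the third coordinate. Enlarge $Y$ to $k$ points by adding points with coefficient zero whose coordinates exceed all existing ones.

For each $i$, order $Y$ lexicographically by $(y_i,y_1,\dots,y_s)$, and replace $y_i$ by $(\text{rank}-\frac12)/k$. This gives Latin offsets $u(y)$. An interval in an old coordinate is an interval in the new order. By (b), the bundles therefore become ranges.

Define $Uw=\sum_yc_y(w)q_{u(y)}$. An initial segment of a lexicographic order is a disjoint union of at most $s$ old boxes. Hence $\{y:u(y)\le x\}$ is a disjoint union of at most $s^s$ old boxes, and $\|U\|\lesssim1$.

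**Step 4: averaging.** Put
$$\xi_h(f)=M^{-\gamma}\sum_a\Delta_{\{u(p(h,a))\}}f,\qquad Qf=w(\xi(f)).$$
Then $\|Q\|\le2^s$ and $QU=I$.

For $g\in\mathcal F$, the sum of $\xi(g)$ over a class equals $M^{-\gamma}\sum_R\Delta_Rg$, where $R$ runs over the bundles in (a). This expression defines a functional on all of $L^\infty(\mathcal X)$, of norm at most $2^s/M$. Substituting these functionals in (2) defines $G$. ∎

### B.2 Proof of Theorem 1

Let
$$M=\left\lfloor\left(\frac{k}{192(m+1)\log k}\right)^\beta\right\rfloor .$$
If $M<2$, the claim follows from $\lambda_{d+m}\ge1$. Otherwise, let $n=2^\ell$ be the least power of four with $n\ge(m+1)M^2$, and let $\nu=2\ell n$. Then $\ell$ is even, $\ell\le\log k$ and $24\nu M^\gamma\le k$.

**The system.** Index $\mathbb R^n$ by $\{0,1\}^\ell$. For $1\le t\le\ell$, let $B_t=B_{t+\ell}$ apply $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ to bit $t$. These matrices commute and satisfy $B_t^2=2I$. The matrix $H=n^{-1/2}B_1\cdots B_\ell$ has entries $\pm n^{-1/2}$, and $H^2=I$.

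For $w=(w^0,\dots,w^{2\ell-1})\in\mathbb R^\nu$ and $1\le t<2\ell$, define
$$(Aw)^t=\begin{cases}w^t-B_tw^{t-1},&t\text{ odd},\\ B_tw^t-w^{t-1},&t\text{ even}.\end{cases}$$
This matrix satisfies the hypotheses of Lemma 4.

Put $C_t=B_t$ for odd $t$ and $C_t=B_t/2$ for even $t$. Let $L_0=I$ and $L_t=C_t\cdots C_1$. Then $\ker A=\{(L_ta)_t:a\in\mathbb R^n\}$. The matrix $L_t$ is orthogonal for even $t$, and is $\sqrt2$ times an orthogonal matrix for odd $t$. With $t^*=t+\ell\bmod2\ell$, we have
$$L_tL_{t^*}^{-1}=H.\tag{5}$$

For every $w\in\mathbb R^\nu$, telescoping gives
$$w^0=L_{t^*}^{-1}w^{t^*}-\sum_{i=1}^{t^*}L_i^{-1}(w^i-C_iw^{i-1})=L_{t^*}^{-1}w^{t^*}+\Gamma_tAw.\tag{6}$$
Here $w^i-C_iw^{i-1}$ equals $(Aw)^i$ for odd $i$ and $C_i(Aw)^i$ for even $i$. So each $n\times n$ block of $\Gamma_t$ has spectral norm at most one. The matrix $\Gamma$ with block rows $L_t\Gamma_t$ therefore has $\|\Gamma\|_2\le3\ell$.

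**The operator.** Take the offsets of Lemma 4, and extend $U$ to $\widetilde U$ by Lemma 1. Let $T$ fix $\mathcal F$, with rank at most $d+m$ and norm $K$. The matrix $S=QT\widetilde U$ fixes $\ker A$, and $\|S\|_\infty\lesssim K$. Moreover,
$$AS=E+R,\qquad E=GT\widetilde U,\qquad R=(AQ-G)T\widetilde U,$$
with $\|E\|_\infty\lesssim K/M$ and $\|R\|_\infty\lesssim K$. The map $AQ-G$ vanishes on $\mathcal F$, which has codimension at most $m$ in the range of $T$. Thus $\operatorname{rank}R\le m$.

**The trace.** Write $S^{i,t}$ for the $n\times n$ blocks of $S$. Since $S$ fixes $\ker A$, we have $\sum_tS^{0,t}L_t=I$. Apply (6) to the columns of $S$ in block $t$, and use (5):
$$n=\sum_t\operatorname{tr}(L_tS^{0,t})=\sum_t\operatorname{tr}(HS^{t^*,t})+\operatorname{tr}(\Gamma E)+\operatorname{tr}(\Gamma R).$$
By Lemma 2,
$$n\le2\ell\sqrt n\,\|S\|_\infty+3\ell\big(\nu\|E\|_\infty+\sqrt{\nu m}\,\|R\|_\infty\big)\lesssim K\ell^2n\left(\frac1M+\sqrt{\frac{m+1}n}\right).$$
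The last bracket is at most $2/M$. Hence $K\gtrsim M/\log^2k$, which proves the theorem. ∎

## C Proofs from section 4

### C.1 Proof of Proposition 2

In each coordinate, number the distinct values taken by $Z$ in increasing order, and group them into dyadic blocks. There are at most $h=1+\lceil\log d\rceil$ levels. Call a range *canonical* if it is cut out by a product of such blocks. Each corner lies in at most $h^s$ canonical ranges. By binary expansion, $\{z\in Z:z\le x\}$ is a disjoint union of a family $\mathcal R(x)$ of at most $h^s$ canonical ranges.

Call a canonical range *heavy* if it has more than $dh^s/m$ points, and *light* otherwise. At most $m$ ranges are heavy. Define
$$Tf(x)=\sum_{R\in\mathcal R(x)\ \rm heavy}\Delta_Rf+\sum_{R\in\mathcal R(x)\ \rm light}\ \sum_{z\in R}\Delta_{\{z\}}f .$$
This operator fixes $\mathcal F$ and uses at most $d+m$ functionals. Its norm is at most $2^sh^{2s}d/m$. ∎

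### C.2 Upper bounds in Theorems 3 and 4

We treat each of the $N^s$ unit cells separately. After translating a cell to $[0,1)^s$, the restriction of $\mathcal F$ lies in the span of the $q_z$ with
$$z\in Z_0=\bigcup_j\prod_i\{0,u_{j,i}\},\qquad |Z_0|\le2^sk.$$

**One-dimensional projections.** Fix an integer $b\ge2$ and let $h=\lceil\log(k+1)/\log b\rceil$. For each $i<s$, choose nested partitions $\mathcal P_{i,0},\dots,\mathcal P_{i,h}$ of $[0,1)$ into left-closed, right-open intervals. The first is trivial, the last is cut at the $i$-th coordinates of the offsets, and each interval has at most $b$ children.

For $l\ge1$, let $E_{i,l}$ average over the intervals of $\mathcal P_{i,l}$. Set $E_{i,0}=0$. For $1\le l\le h$ and $I\in\mathcal P_{i,l-1}$, define
$$P_{i,l,I}f=\mathbf 1_I\,(E_{i,l}-E_{i,l-1})f .$$
For fixed $i$, these are mutually orthogonal projections with sum $E_{i,h}$. Each has rank at most $b$ and Lebesgue constant at most two. Also, $P_{i,l,I}\mathbf 1_{[a,1)}=0$ unless $a\in I$.

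**The auxiliary features.** For a tuple $\tau=(l_i,I_i)_{i<s}$, let $Z_\tau=\{z\in Z_0:z_i\in I_i\text{ for all }i<s\}$. If $Z_\tau\ne\emptyset$, cut $[0,1)$ at the points $z_s$, $z\in Z_\tau$, and let $E_\tau$ average over the resulting intervals. Its rank is at most $2|Z_\tau|$. Put
$$\Pi=\sum_{\tau:\,Z_\tau\ne\emptyset}P_{1,l_1,I_1}\otimes\cdots\otimes P_{s-1,l_{s-1},I_{s-1}}\otimes E_\tau .$$
The summands are mutually orthogonal projections. So $\Pi$ is the uniform-design OLS projection onto a space of step functions.

Only tuples with $z\in Z_\tau$ contribute to $\Pi q_z$, and for these $E_\tau$ fixes $\mathbf 1_{[z_s,1)}$. Summing in the other coordinates gives $\Pi q_z=q_z$ for every $z\in Z_0$.

Each point lies in the support of at most $h^{s-1}$ summands, and each $z$ belongs to $h^{s-1}$ of the sets $Z_\tau$. The direct sum over all cells therefore fixes $\mathcal F$ and satisfies
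$$\Lambda\le(2h)^{s-1},\qquad\operatorname{rank}\le2(bh)^{s-1}|Z_0|N^s\le2^{s+1}(bh)^{s-1}d.\tag{7}$$

**Choice of $b$.** Let $\rho=D/d\ge\log^sk$ and $b=\lfloor\rho^{1/s^2}\rfloor$. For large $k$ we have $h\le\log k\le\rho^{1/s}$. The rank is then at most $2^{s+1}\rho^{1-1/s^2}d\le D$. Since $h\lesssim1+\log k/\log\rho$, we obtain $\lambda_D^{\rm OLS}\lesssim\Phi(D)$.

**Function values.** For Theorem 4, take $D=n$ and replace every average over an interval by the value at its left endpoint. The new operator still fixes $\mathcal F$ and obeys the norm bound in (7), since neither argument used orthogonality. The summand $\tau$ reads at most $2b^{s-1}|Z_\tau|$ values, so at most $n$ values are read in total. The error is at most $(1+(2h)^{s-1})\mathcal E_\infty(f)$. ∎

### C.3 Lower bounds in Theorems 3 and 4

Assume that the offsets are well-spread, that $k$ is large, and that $D\ge d\log k$. Set
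$$t=\lceil(s+2)^2\log(D/d)\rceil,\qquad r=\Big\lfloor\frac{\log k}{2st}\Big\rfloor,\qquad J=r^{s-1},\qquad C_0=1+s2^s .$$
Then $1+J\asymp\Phi(D)$ and $J\le\log^{s-1}k$.

Suppose first that $J<2$. We always have $\lambda_D\ge1$. We also have $R_n\ge1/2$, as seen by taking the target to be a randomly signed indicator of one of $2n$ points, chosen uniformly. Both bounds follow in this case, so assume $J\ge2$.

**Lemma 5.** *There are a finite nonempty set $X\subset\mathcal X$ and, for $x\in X$, functions $g_x\in\mathcal F$ and $f_x\in L^\infty(\mathcal X)$ such that*
$$f_x(x)=g_x(x)=J,\qquad\|f_x\|_\infty\le J+C_0,\qquad\|f_x-g_x\|_\infty\le C_0 .$$
*Moreover, at each point at most $|X|/(JD)$ of the functions $f_x$ are nonzero.*

*Proof.* **Boxes of different shapes.** Let $v=(\log k)^{s^2+2}/k$. For each of the $J$ indices $j\in\{1,\dots,r\}^{s-1}$, put
$$a_{j,i}=2^{-tj_i}\quad(i<s),\qquad a_{j,s}=v\prod_{i<s}2^{tj_i},\qquad B_j=\prod_{i=1}^s[-a_{j,i},a_{j,i}].$$
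Then $\prod_ia_{j,i}=v$. Since $a_{j,s}\le v\sqrt k$, all the $a_{j,i}$ are at most $1/8$ for large $k$.

Number the indices $j$ from $1$ to $J$. Split $(a_{j,i}/2,a_{j,i})$ into $J$ equal open intervals, and let $I_{j,i}$ be the one with the number of $j$. For fixed $i$, the ratios of the $a_{j,i}$ are powers of two. Hence the intervals $I_{j,i}$ are pairwise disjoint.

**Approximate indicators.** Choose $\eta\le\min_{j,i}a_{j,i}$ with $1/\eta$ a multiple of four. Let $X$ consist of the points of $\eta\mathbb Z^s\cap\mathcal X$ whose fractional parts all lie in $[1/4,3/4)$. Then $|X|=(N/(2\eta))^s$.

Fix $x\in X$. For $\sigma\in\{\pm1\}^s$, the open box $x+\prod_i\sigma_iI_{j,i}$ lies in one unit cell. Its volume is $v/(2J)^s\ge(\log k)^2/k$, so it contains a corner $z_{j,\sigma}\in Z$. Define
$$g_{x,j}=\sum_\sigma\Big(\prod_i(-\sigma_i)\Big)q_{z_{j,\sigma}},\qquad g_x=\sum_jg_{x,j}.$$

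Call $j$ *exceptional at $y$* if $|y_i-x_i|\in I_{j,i}$ for some $i$. By disjointness, at most $s$ indices are exceptional at any $y$. Each contributes at most $2^s$ to $|g_x(y)|$.

If $j$ is not exceptional at $y$, we may move each $z_{j,\sigma}$ to the center of its box without changing $q_{z_{j,\sigma}}(y)$. The sum over $\sigma$ then factorizes. With $m_{j,i}$ the midpoint of $I_{j,i}$,
$$g_{x,j}(y)=\prod_i\mathbf 1\{-m_{j,i}\le y_i-x_i<m_{j,i}\}\le\mathbf 1\{y\in x+B_j\}.$$

It follows that $g_x(x)=J$ and $\|g_x\|_\infty\le J+C_0$. It also follows that $|g_x|\le C_0$ outside $x+V$, where
$$V=\bigcup_{j\ne j'}(B_j\cap B_{j'}).$$
Take $f_x=g_x\mathbf 1_{x+V}$.

**Overlap.** For $j\ne j'$, the product of the half-sides of $B_j\cap B_{j'}$ is at most $2^{-t}v$. Any translate of this box thus contains at most $(3/\eta)^s2^{-t}v$ points of $X$. For any $y$, the fraction of $x\in X$ with $y\in x+V$ is therefore at most
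$$\frac{6^sJ^22^{-t}v}{N^s}\le\frac{12^s(\log k)^{s^2+2s}\,2^{-t}}{d}\le\frac{12^s}{D(\log k)^{2s+3}}\le\frac1{JD}.$$
The first inequality uses $d\le2^skN^s$. The second uses $2^t\ge(D/d)(\log k)^{s^2+4s+3}$. The third holds for large $k$. ∎

**Linear operators.** Let $T$ fix $\mathcal F$, with rank at most $D$ and norm $K$. The matrix $Y=\big((Tf_x)(x')\big)_{x',x\in X}$ has rank at most $D$. Since $Tf_x=g_x+T(f_x-g_x)$, its diagonal entries are at least $J-C_0K$. The overlap bound gives
$$\|Y\|_\infty\le K\sup_y\sum_x|f_x(y)|\le\frac{K(J+C_0)|X|}{JD}.$$
By Lemma 2, $J-C_0K\le K(J+C_0)/J\le K(1+C_0)$. Hence $K\ge J/(1+2C_0)$, which completes the proof of Theorem 3.

**Arbitrary estimators.** Take $D=n$. Draw $x$ uniformly from $X$ and an independent uniform sign $\epsilon$. The target $f=\epsilon f_x/C_0$ satisfies $\mathcal E_\infty(f)\le1$.

Fix the algorithm's internal randomness, and consider the $n$ queries it makes when every answer is zero. With probability at least $1-1/J\ge1/2$, the function $f_x$ vanishes at all of them. In that event the output does not depend on $\epsilon$, so its error at $x$, averaged over $\epsilon$, is at least $J/C_0$. Thus $R_n\ge J/(2C_0)$, which completes the proof of Theorem 4. ∎

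## D Proof from section 5

Split the $L=r^2$ digits of $t$ into $r$ consecutive blocks of length $r$. Let $\pi(t)\in\mathbb Z_3^r$ record the block sums modulo three. On functions $w:\mathbb Z_3^r\to\mathbb R$, let $E_l$ average over coordinate $l$. The projection $P=\prod_l(I-E_l)$ has rank $2^r$ and range $W=\bigcap_l\ker E_l$.

**Embedding.** For $w\in W$, put $Uw=\sum_tw(\pi(t))q_{u(t)}$. The set $\{t:u(t)\le x\}$ is a disjoint union of at most $(2L)^2$ sets, each specified by a prefix and a suffix of $t$. If such a set leaves a digit free, then $w\circ\pi$ sums to zero over it. Otherwise it has at most one element. Hence $\|U\|\le4r^4$. Extend $U$ to $\widetilde U$ by Lemma 1.

**Averaging.** Let $Qf(a)$ be the average of $\Delta_{\{u(t)\}}f$ over the $t$ with $\pi(t)=a$. Then $\|Q\|\le4$ and $QU=I$.

Fixing all digits outside block $l$ specifies a range with $3^r$ points. For $g\in\mathcal F$, each entry of $E_lQg$ is the average of the coefficients of $g$ over a disjoint union of such ranges. Therefore $\|E_lQg\|_\infty\le4\cdot3^{-r}\|g\|_\infty$.

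Let $T$ fix $\mathcal F$, with rank $d$ and norm $K$, so that its range is $\mathcal F$. With $S=QT\widetilde U$ and $K'=16r^4K$, we have
$$SP=P,\qquad\|S\|_\infty\le K',\qquad\|E_lS\|_\infty\le3^{-r}K'.$$

**The trace.** The matrix $X=\prod_l(I-\frac32E_l)$ has entries $\pm2^{-r}$. By telescoping, $X-P=\sum_lX_l$, where
$$X_l=-\tfrac12E_l\prod_{i<l}(I-\tfrac32E_i)\prod_{i>l}(I-E_i).$$
Each $X_l$ is a tensor product of $r$ matrices whose entries have modulus at most $2/3$. Also, $X_l=X_lE_l$. Lemma 2 now gives
$$2^r=\operatorname{tr}(PS)=\operatorname{tr}(XS)-\sum_l\operatorname{tr}(X_lE_lS)\le K'\big((3/2)^r+r(2/3)^r\big)\le2K'(3/2)^r .$$
Thus $K\ge(4/3)^r/(32r^4)$, which proves Theorem 5. ∎
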